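# The Description Logic SHOQ with Role Conjunctions Is NExpTime-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that satisfiability of a knowledge base in the description logic SHOQ, which is ExpTime-complete, becomes NExpTime-complete when existential and universal restrictions may use conjunctions of arbitrary roles. The lower bound needs one nominal, one role conjunction and no number restrictions. The upper bound allows number restrictions on simple roles with numbers in binary, and comes with an exponential model property. Both bounds are governed by one parameter $\mu$ of the role hierarchy and the conjunction: a knowledge base can simulate $\mu$ nondeterministic choices, and $O(\mu N^2)$ choices suffice to decide a knowledge base of size $N$ in exponential time. We also show, without complexity assumptions, that every translation into SHOQ that preserves the realizable sets of atomic types has an exponential blow-up.

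## 1 Introduction

Description logics (DLs) describe a domain by concepts, which denote sets, and roles, which denote binary relations. The logic SHOQ adds four features to the basic DL ALC: transitive roles (S), inclusions between roles (H), nominals (O), which are concepts denoting one named individual, and number restrictions (Q). The letter I stands for inverse roles. A further constructor is *role conjunction*, indicated by the superscript $\sqcap$. For example, $\forall(\mathit{hasPart}\sqcap\mathit{controls}).\mathit{Certified}$ describes the devices all of whose controlled parts are certified. Role conjunctions also arise when conjunctive queries are turned into concepts [3, 4]. In this paper we study satisfiability of knowledge bases in SHOQ$^\sqcap$.

Horrocks and Sattler [7] gave a tableau algorithm for SHOQ, and Glimm, Horrocks and Sattler [4] proved that the logic is ExpTime-complete. Nguyen and Golińska-Pilarek [11] presented an ExpTime tableau procedure for numbers in unary, based on global caching and integer linear feasibility checking. The edges of their tableaux already carry *sets* of roles, so role conjunction looks like a cheap addition. We ask whether their bound survives it.

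The known results point in both directions. Boolean constructors on simple roles, that is, roles without transitive subroles, are often free [15]. For arbitrary roles, Glimm and Kazakov [5] showed that SHI$^\sqcap$ is 2ExpTime-hard, whereas SHQ$^\sqcap$ stays in ExpTime. They traced the increase to the interaction of inverse roles with role hierarchies and transitivity. For SHOQ$^\sqcap$, which has no inverse roles, the best bounds known to us are ExpTime-hardness and the doubly exponential procedure of [4]. Conjunctive query entailment is 2ExpTime-hard already for SH [2] and ALCO [9], but those reductions use queries with many variables and do not apply to role conjunctions.

| Logic | Without role conjunctions | With role conjunctions |
|---|---|---|
| SHQ | ExpTime | ExpTime [5] |
| SHI, SHIQ | ExpTime | 2ExpTime [3, 5] |
| SHO, SHOQ | ExpTime | **NExpTime (this paper)** |

*Table 1. Complexity of knowledge base satisfiability. All entries are completeness results. Earlier results are quoted for numbers in unary.*

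We close this gap. Our results are as follows.

1. SHOQ$^\sqcap$ is NExpTime-complete, and hardness holds with one nominal and one conjunction. Hence no procedure for SHOQ extends to role conjunctions in exponential time unless ExpTime = NExpTime. Every satisfiable knowledge base of size $N$ has a model with $2^{O(N^2)}$ elements.
2. The cost of a conjunction is measured by its number $\mu$ of *addresses*, the minimal upward closed sets of transitive roles that imply it. Every conjunction, over every role hierarchy, can simulate $\mu$ nondeterministic choices of an exponential-time machine. Conversely, $O(\mu N^2)$ choices suffice. So ExpTime is retained for conjunctions of bounded width, and for $O(\log N)$ transitive roles. Neither limit can be raised by a polynomial-time computable factor that increases to infinity, unless deterministic exponential time can simulate superpolynomially many choices.
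3. Unconditionally, there are SHO$^\sqcap$ knowledge bases of size polynomial in $n$ such that every SHOQ knowledge base realizing the same sets of atomic types has size $2^{\Omega(n)}$, even if it uses new symbols.

Several ingredients come from earlier work. Glimm and Kazakov [5] compare bits by giving each conjunct two transitive subroles. We pass such comparisons through a nominal, used like the spy point of Blackburn and Seligman [1], and so avoid inverse roles. The upper bound uses Pratt's elimination method [14], an initial guess about the nominals [16, 4, 8], and integer constraints on successors [10, 11, 8]. In a tree, the sets of transitive roles that reach an element from its ancestors are nested, which is also what keeps SHQ$^\sqcap$ in ExpTime [5]. We store this chain in each node, much like a latest appearance record [6], and show that it remains adequate in finite graphs with cycles and nominals.

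Section 2 fixes notation and introduces addresses. Section 3 shows by an example where the usual treatment of nominals fails. Section 4 presents the two constructions and states the results, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation and Semantics of SHOQ$^\sqcap$

We write $A$ for concept names, $r,s,t$ for role names and $a,b,o$ for individual names. An *RBox* $\mathcal R$ is a finite set of inclusions $r\sqsubseteq s$ and transitivity axioms $t\circ t\sqsubseteq t$. Let $\sqsubseteq_{\mathcal R}$ be the reflexive and transitive closure of the inclusions. Let $\mathit{Tr}$ be the set of roles declared transitive, and $\tau=|\mathit{Tr}|$. A role $r$ is *simple* if no $t\in\mathit{Tr}$ satisfies $t\sqsubseteq_{\mathcal R}r$.

A *role conjunction* $\rho=r_1\sqcap\dots\sqcap r_w$ is identified with the non-empty set of its conjuncts, and $|\rho|$ is its *width*. Concepts are given by

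$$C,D::=\top\mid\bot\mid A\mid\{a\}\mid\neg C\mid C\sqcap D\mid C\sqcup D\mid\exists\rho.C\mid\forall\rho.C\mid{\geq}n\,\sigma.C\mid{\leq}n\,\sigma.C,$$

where $\sigma$ is a conjunction of simple roles. SHOQ is the fragment in which all conjunctions have width 1.

A *knowledge base* $\mathit{KB}=\langle\mathcal R,\mathcal T,\mathcal A\rangle$ consists of an RBox, a finite *TBox* of axioms $C\sqsubseteq D$, and a finite *ABox* of assertions $a:C$, $r(a,b)$ and $a\not\doteq b$. Its *size* $N$ is its length in bits, with numbers in binary.

Interpretations $\mathcal I$ and models are defined as usual, without the unique name assumption. In particular, $\{a\}^{\mathcal I}=\{a^{\mathcal I}\}$ and $\rho^{\mathcal I}=\bigcap_{r\in\rho}r^{\mathcal I}$. The four kinds of restriction say that some, all, at least $n$, or at most $n$ successors along the conjunction lie in $C^{\mathcal I}$.

### 2.2 Addresses of a Role Conjunction

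Fix an RBox $\mathcal R$ and a finite set of role names containing all those in use. A *label* is a set of role names that is upward closed under $\sqsubseteq_{\mathcal R}$. A *channel* is a subset of $\mathit{Tr}$ that is upward closed within $\mathit{Tr}$. We put

$${\uparrow}r=\{s\mid r\sqsubseteq_{\mathcal R}s\},\qquad{\downarrow}t=\{t'\in\mathit{Tr}\mid t'\sqsubseteq_{\mathcal R}t\}.$$

**Definition 2.1.** A channel $S$ *covers* $\rho$ if for every $r\in\rho$ there is $t\in S$ with $t\sqsubseteq_{\mathcal R}r$. An *address* of $\rho$ is an inclusion-minimal channel that covers $\rho$. The number of addresses is denoted by $\mu_{\mathcal R}(\rho)$. We let $\mu(\mathit{KB})$ be the maximum of $\mu_{\mathcal R}(\rho)$ over all conjunctions, including those of width 1, in the restrictions and role assertions of $\mathit{KB}$ (and 0 if there are none).

**Lemma 2.2.**

1. *Every channel that covers $\rho$ includes an address of $\rho$.*
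2. *For addresses $S,S'$ of $\rho$, the channel $S\cap S'$ covers $\rho$ iff $S=S'$.*
3. *$\mu_{\mathcal R}(\rho)\le\min(2^\tau,\tau^{|\rho|})$. If $\mathcal R$ has no inclusions, then $\mu_{\mathcal R}(\rho)\le1$.*
4. *Whether a set is an address of $\rho$ is decidable in polynomial time.*

*Proof.* Items 1 and 2 follow from minimality. Every address is the upward closure in $\mathit{Tr}$ of a choice of one transitive subrole for each conjunct, which gives item 3.

If $S'\subsetneq S$ are channels and $t\in S\setminus S'$, then $S'$ is included in the channel $S\setminus{\downarrow}t$. So a covering channel $S$ is an address iff no $S\setminus{\downarrow}t$ with $t\in S$ covers $\rho$. This gives item 4. ∎

**Example 2.3.** Let $\mathcal R_{q,w}$ declare roles $t_{i,j}$ transitive and contain $t_{i,j}\sqsubseteq r_i$, for $1\le i\le w$ and $0\le j<q$. The addresses of $\rho_w=r_1\sqcap\dots\sqcap r_w$ are the $q^w$ sets $S_z=\{t_{1,z_1},\dots,t_{w,z_w}\}$ with $z\in\{0,\dots,q-1\}^w$.

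We shall build models from directed graphs in which every edge carries a label, possibly empty. There are no parallel edges. Paths have at least one edge and may repeat vertices. A *$t$-path* is a path all of whose labels contain $t$. Let $\Pi(d,d')$ be the set of $t\in\mathit{Tr}$ for which there is a $t$-path from $d$ to $d'$. It is a channel.

The graph *induces* the following interpretation $\mathcal J$ of the roles: $\langle d,d'\rangle\in r^{\mathcal J}$ iff $\langle d,d'\rangle$ is an edge whose label contains $r$, or $\Pi(d,d')$ covers $r$.

**Lemma 2.4.** *The induced roles satisfy $\mathcal R$. A simple role holds exactly on the edges whose labels contain it.*

*Proof.* Both conditions in the definition pass from a role to its superroles. For $t\in\mathit{Tr}$, their disjunction is equivalent to $t\in\Pi(d,d')$, so $t^{\mathcal J}$ is transitive. No channel covers a simple role. ∎

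### 2.3 A Succinct Satisfiability Problem

Let ExpTime$[m]$ be the class of languages accepted by nondeterministic machines that, on inputs of length $n$, run in time $2^{n^{O(1)}}$ and make at most $m(n)$ binary choices. For polynomial $m$ this is ExpTime. NExpTime is the union of the classes ExpTime$[2^{p}]$ over all polynomials $p$.

A *succinct circuit* $\Phi$ has gates $0,\dots,2^\ell-1$, the last of which is its output. It is given by an ordinary Boolean circuit with $\ell$ inputs. This circuit computes, for each gate $g$, a value $\mathit{kind}(g)\in\{\mathsf{and},\mathsf{or},\mathsf{pos},\mathsf{neg}\}$ and two numbers $\mathit{arg}_1(g),\mathit{arg}_2(g)<2^\ell$.

- A gate of kind $\mathsf{and}$ or $\mathsf{or}$ combines the gates $\mathit{arg}_1(g)$ and $\mathit{arg}_2(g)$, which must be smaller than $g$.
- A gate of kind $\mathsf{pos}$ or $\mathsf{neg}$ is the literal $y_j$ or $\neg y_j$, respectively, where $j=\mathit{arg}_1(g)$.

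We call $\Phi$ *$m$-satisfiable* if it has a satisfying assignment with $y_j=0$ for all $j\ge m$.

**Lemma 2.5** (cf. [13, Section 20.1]). *Let $\mathcal L\in$ ExpTime$[m]$. From a word $x$ one can compute in polynomial time a succinct circuit that is $m(|x|)$-satisfiable if $x\in\mathcal L$, and unsatisfiable otherwise.*

*Proof.* This is the standard reduction to succinct circuit satisfiability. Let the machine read its successive choices from $y_0,y_1,\dots$, and take the circuit of the resulting deterministic computation table. Its gates and wires are computable in polynomial time from their numbers.

Keep a dual copy of every gate to push negations to the variables, and write the constants as $y_0\vee\neg y_0$ and $y_0\wedge\neg y_0$. An accepting computation reads at most $m(|x|)$ variables, so the others can be set to 0. ∎

## 3 The Usual Treatment of Nominals and Its Limit

The tableaux of [11] have two layers. A *complex state* fixes polynomially many assertions about the named individuals. The *simple nodes*, which stand for unnamed individuals, are cached globally and may be closed with respect to a complex state. This relies on an independence property: once the facts about the named individuals are fixed, unnamed individuals that can exist separately can also exist together. We show that role conjunctions destroy this property. The following notation is used here and in Section 4.1.

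**Roles that narrow a channel.** Given $\mathcal R$, let $\mathcal R^+$ extend it with new role names $e$ and $e_t$, for $t\in\mathit{Tr}$, and the inclusions

$$e\sqsubseteq t'\quad(t'\in\mathit{Tr}),\qquad e_t\sqsubseteq t'\quad(t'\in\mathit{Tr}\setminus{\downarrow}t).$$

The new roles are simple, and the addresses of conjunctions of old roles do not change. We have $\mathit{Tr}\cap{\uparrow}e=\mathit{Tr}$ and $\mathit{Tr}\cap{\uparrow}e_t=\mathit{Tr}\setminus{\downarrow}t$. Therefore every channel $S$ satisfies

$$\mathit{Tr}\cap\bigcap_{t\in\mathit{Tr}\setminus S}{\uparrow}e_t=S.\tag{1}$$

**Registers.** A *register* is a list of concept names, read at each element as a bit string. Let $\varphi$ be a test on the registers, given by a Boolean circuit. By introducing and defining one new concept name per gate, we obtain a concept $[\varphi]$ that holds exactly where $\varphi$ is true. These definitions are tacitly added to the TBox.

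An *update* $\alpha$ gives each register bit $A$ a new value, computed by a test $\alpha_A$. Bits that are not mentioned keep their values. We abbreviate

$$\mathsf{go}(s,X;\alpha)=\exists s.(X\sqcap F)\ \sqcap\ \mathop{\Large\sqcap}_{A}\Big(\big([\alpha_A]\sqcap\forall s.(\neg F\sqcup A)\big)\sqcup\big(\neg[\alpha_A]\sqcap\forall s.(\neg F\sqcup\neg A)\big)\Big),$$

where the *marker* $F$ is a new concept name for each occurrence of the abbreviation. We omit $\alpha$ if nothing changes.

An instance of this concept has an $s$-successor in $X$ with the updated registers. Conversely, an element is an instance if it has exactly one $s$-successor in $F$, and that successor is in $X$ and has the updated registers.

**Example 3.1.** For $n\ge1$, let $\mathit{KB}_n$ have the RBox $\mathcal R_{2,n}^+$, where we write $e_{i,b}$ for $e_{t_{i,b}}$. It has one register $Z=Z_1\dots Z_n$, the assertion $o:D_0$, and the following axioms for $1\le i\le n$ and $b\in\{0,1\}$:

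$$\begin{aligned}
D_{i-1}&\sqsubseteq\exists e_{i,0}.D_i\sqcap\exists e_{i,1}.D_i,\\
U_{i-1}\sqcap[Z_i=b]&\sqsubseteq\mathsf{go}(e_{i,1-b},U_i),\\
U_n&\sqsubseteq\exists e.\{o\},\\
U_0\sqcap\mathit{Val}&\sqsubseteq\forall\rho_n.(\neg D_n\sqcup\mathit{Val}),\\
U_0\sqcap\neg\mathit{Val}&\sqsubseteq\forall\rho_n.(\neg D_n\sqcup\neg\mathit{Val}).
\end{aligned}$$

This knowledge base has size polynomial in $n$, and it has two properties.

*(i) In every model, instances of $U_0$ with the same value of $Z$ agree on $\mathit{Val}$.*

Let $z\in\{0,1\}^n$. Following the roles $e_{i,1-z_i}$ from $o$ leads to an instance $l_z$ of $D_n$, and all roles of $S_z$ connect $o$ to $l_z$. All roles of $S_z$ also connect each instance $c$ of $U_0$ with $Z=z$ to $o$. By transitivity, $l_z$ is a $\rho_n$-successor of $c$. So $c$ agrees with $l_z$ on $\mathit{Val}$.

*(ii) For every $\beta:\{0,1\}^n\to\{0,1\}$, some model has, for each $z$, an instance of $U_0$ with $Z=z$ that satisfies $\mathit{Val}$ iff $\beta(z)=1$.*

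Take a full binary tree of depth $n$ with root $o$. Level $i$ interprets $D_i$, and the two edges from a vertex of level $i-1$ are labelled ${\uparrow}e_{i,0}$ and ${\uparrow}e_{i,1}$. For each $z$, add a separate path through $U_0,\dots,U_n$ with register value $z$ and the prescribed labels and markers. Join its end to $o$ by an edge labelled ${\uparrow}e$, and call its first vertex $c_z$. Let $\mathit{Val}$ hold at $c_z$ and $l_z$ iff $\beta(z)=1$.

There is no edge from $c_z$ to a leaf, and $\Pi(c_z,l_{z'})=S_z\cap S_{z'}$. By Lemma 2.2, $l_z$ is the only $\rho_n$-successor of $c_z$ in $D_n$. So the induced roles give a model.

A single nominal thus mediates $2^n$ independent decisions. Any case distinction that restores the independence property for $\mathit{KB}_n$ needs $2^{2^n}$ cases.

## 4 Tight Bounds for SHOQ$^\sqcap$

We first turn the example into a reduction that works for every conjunction. We then define the data structures of a matching decision procedure, describe the procedure, and state the results.

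### 4.1 Encoding Succinct Circuits

Let $\mathcal R$ be an RBox with $\mathit{Tr}=\{t_1,\dots,t_\tau\}$, let $\rho$ be a conjunction, and let $\Phi$ be a succinct circuit with $2^\ell$ gates. We identify subsets of $\mathit{Tr}$ with $\tau$-bit numbers, so that $\emptyset$ is the least and $\mathit{Tr}$ the greatest. Let $S^0<\dots<S^{\mu-1}$ be the addresses of $\rho$, where $\mu=\mu_{\mathcal R}(\rho)$.

We use registers $G$, $Z$ and $B$ with $\ell$, $\tau$ and 1 bits. Let $\mathit{adr}(Z)$ be 1 if $Z$ is an address of $\rho$, and 0 otherwise. Let $\mathit{hit}$ be the test "$\mathit{adr}(Z)=1$ and $G=0$".

The knowledge base $\mathit{KB}(\mathcal R,\rho,\Phi)$ has the RBox $\mathcal R^+$, the single assertion $o:\mathit{Eval}\sqcap[G=2^\ell-1]$, and the axioms below.

**Axioms for evaluating gates.** With $E_i=\mathsf{go}(e,\mathit{Eval};G:=\mathit{arg}_i(G))$:

- **(A1)** $\mathit{Eval}\sqcap[\mathit{kind}(G)=\mathsf{and}]\sqsubseteq E_1\sqcap E_2$
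- **(A2)** $\mathit{Eval}\sqcap[\mathit{kind}(G)=\mathsf{or}]\sqsubseteq E_1\sqcup E_2$
- **(A3)** $\mathit{Eval}\sqcap[\mathit{kind}(G)=k]\sqsubseteq\mathsf{go}(e,\mathit{Seek};G:=\mathit{arg}_1(G),Z:=\emptyset,B:=b)$, for $\langle k,b\rangle\in\{\langle\mathsf{pos},1\rangle,\langle\mathsf{neg},0\rangle\}$

**Axioms for finding an address.**

- **(A4)** $\mathit{Seek}\sqcap[\mathit{hit}]\sqsubseteq\mathit{Drop}_0$
- **(A5)** $\mathit{Seek}\sqcap\neg[\mathit{hit}]\sqcap[Z\ne\mathit{Tr}]\sqsubseteq\mathsf{go}(e,\mathit{Seek};G:=G-\mathit{adr}(Z),Z:=Z+1)$
- **(A6)** $\mathit{Seek}\sqcap\neg[\mathit{hit}]\sqcap[Z=\mathit{Tr}]\sqsubseteq\neg B$

*Explanation.* For a literal on $y_j$, the register $Z$ runs through the subsets of $\mathit{Tr}$ until it reaches $S^j$. If there is no such address, the literal must be negative.

**Axioms for using an address.** For $1\le h\le\tau$:

- **(A7)** $\mathit{Drop}_{h-1}\sqcap[t_h\in Z]\sqsubseteq\mathsf{go}(e,\mathit{Drop}_h)$
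- **(A8)** $\mathit{Drop}_{h-1}\sqcap[t_h\notin Z]\sqsubseteq\mathsf{go}(e_{t_h},\mathit{Drop}_h)$

Finally:

- **(A9)** $\mathit{Drop}_0\sqcap B\sqsubseteq\mathit{Src}$, $\quad\mathit{Drop}_\tau\sqcap B\sqsubseteq\exists e.\{o\}$, $\quad\mathit{Drop}_\tau\sqcap\neg B\sqsubseteq\mathit{Tgt}$
- **(A10)** $\mathit{Src}\sqsubseteq\forall\rho.\neg\mathit{Tgt}$

*Explanation.* Using the literal $y_j$ creates a source that reaches $o$ through the channel $S^j$. Using $\neg y_j$ creates a target that is reached from $o$ through $S^j$. By Lemma 2.2, (A10) forbids exactly the use of two complementary literals.

### 4.2 Data Structures for the Upper Bound

Let $\mathit{KB}$ be a SHOQ$^\sqcap$ knowledge base of size $N$. Let $\mathit{Ind}$ be the set of its individual names, with one name added if it has none.

We replace $a:C$, $r(a,b)$ and $a\not\doteq b$ by $\{a\}\sqsubseteq C$, $\{a\}\sqsubseteq\exists r.\{b\}$ and $\{a\}\sqsubseteq\neg\{b\}$. We also replace ${\geq}0\,\sigma.C$ by $\top$. We then regard $\mathcal T$ as a set of concepts in negation normal form that must hold everywhere. These steps do not increase $\mu(\mathit{KB})$.

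We write $\overline C$ for the negation normal form of $\neg C$. In particular, ${\leq}n\,\sigma.C$ and ${\geq}(n+1)\,\sigma.C$ are negations of each other. Let $\mathit{cl}$ be the closure of $\mathcal T\cup\{\top\}\cup\{\{a\}\mid a\in\mathit{Ind}\}$ under subconcepts and $C\mapsto\overline C$. Let $K$ be the maximum of 1 and the numbers in $\mathit{cl}$. Then $|\mathit{cl}|=O(N)$ and $K\le2^N$.

A *type* is a set $\theta\subseteq\mathit{cl}$ that includes $\mathcal T\cup\{\top\}$ and contains:

- exactly one of $C$ and $\overline C$, for each $C\in\mathit{cl}$;
- both $C$ and $D$ if it contains $C\sqcap D$;
- $C$ or $D$ if it contains $C\sqcup D$.

**Definition 4.1.** A *cell* is a triple $\langle a,S,C\rangle$, where $a\in\mathit{Ind}$ and $S$ is an address of some $\rho$ with $\forall\rho.C\in\mathit{cl}$. A *frame* $\mathcal F$ consists of:

- a set $O\subseteq\mathit{Ind}$ of *named nodes*;
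- for each $o\in O$, a type $\theta_o$ and a function $\lambda_o$ from $O$ to labels, such that every $\{a\}$ with $a\in\mathit{Ind}$ belongs to $\theta_o$ for exactly one $o$;
- a set $M$ of cells, called the *memory*.

A frame corresponds to a complex state of [11], extended by the memory. A cell $\langle o,S,C\rangle\in M$ says that everything reached from $o$ by all roles of $S$ satisfies $C$.

**Definition 4.2.** An *anonymous node* $v$ over a frame consists of:

- a type $\theta_v$ that has no member of the form $\{a\}$;
- a function $\lambda_v$ from $O$ to labels;
- a label $L_v$;
- an *origin* $o_v\in O$ and a channel $S_v$;
- a *history* $H_v$, which is a set of pairs $\langle S,C\rangle$ with $S$ a channel and $C\in\mathit{cl}$.

It must satisfy the *chain condition*: the channels occurring in $H_v$ are linearly ordered by inclusion, and all of them include $S_v$.

For a named node $u$ we put $o_u=u$, $S_u=\mathit{Tr}$ and $H_u=\emptyset$.

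*Explanation.* The node stands for an element at the end of a path from $o_v$. The last edge of the path has the label $L_v$, and the roles of $S_v$ hold on all its edges. The label $\lambda_v(o)$ lists the roles from the element to $o$. A pair $\langle S,C\rangle\in H_v$ records that an earlier element satisfying $C$ reaches the present one through $S$.

For nodes $u,v$ of either kind and a label $L$, the triple $\langle u,L,v\rangle$ *fits* if:

- **(F1)** $\forall\rho.C\in\theta_u$ and $\rho\subseteq L$ imply $C\in\theta_v$;
- **(F2)** $\mathit{Tr}\cap L\cap\lambda_v(o)\subseteq\lambda_u(o)$ for all $o\in O$.

For anonymous $v$, we write $u\to v$ if $\langle u,L_v,v\rangle$ fits and

$$\begin{gathered}o_v=o_u,\qquad S_v=S_u\cap L_v,\\ H_v=\{\langle S\cap L_v,C\rangle\mid\langle S,C\rangle\in H_u\}\cup\{\langle\mathit{Tr}\cap L_v,C\rangle\mid C\in\theta_u\}.\end{gathered}\tag{2}$$

**Definition 4.3.** A *certificate* is a pair $\langle\mathcal F,V\rangle$ of a frame and a set of anonymous nodes over it, such that every $u\in O\cup V$ satisfies the following conditions.

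- **(C1)** $\langle u,\lambda_u(o),o\rangle$ fits for every $o\in O$.
- **(C2)** If $\forall\rho.C\in\theta_u$, $S$ is an address of $\rho$, $o\in O$ and $S\subseteq\lambda_u(o)$, then $\langle o,S,C\rangle\in M$.
- **(C3)** If $u$ is anonymous, $\langle o_u,S,C\rangle\in M$ and $S\subseteq S_u$, then $C\in\theta_u$.
- **(C4)** If $\langle S,\forall\rho.C\rangle\in H_u$ and $S$ covers $\rho$, then $C\in\theta_u$.
- **(C5)** There are natural numbers $x_v$, for the $v\in V$ with $u\to v$, such that
$$|\{o\in O\mid\rho\subseteq\lambda_u(o),\ C\in\theta_o\}|+\sum_{v:\ \rho\subseteq L_v,\ C\in\theta_v}x_v$$
is at least 1 for each $\exists\rho.C\in\theta_u$, at least $n$ for each ${\geq}n\,\rho.C\in\theta_u$, and at most $n$ for each ${\leq}n\,\rho.C\in\theta_u$.

Replacing each $x_v$ by $\min(x_v,K)$ preserves a solution of (C5). So we may always assume $x_v\le K$.

### 4.3 The Decision Procedure

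For each frame $\mathcal F$, do the following.

1. Let $V$ be the set of all anonymous nodes that satisfy (C1)–(C4).
2. While some $u\in V$ violates (C5) with respect to $V$, delete it. Call the final set $V_{\mathcal F}$.
3. Call $\mathcal F$ *good* if $\langle\mathcal F,V_{\mathcal F}\rangle$ is a certificate.

The answer is "satisfiable" iff some frame is good.

### 4.4 Properties of the Constructions

The next three statements and Theorem 4.10 are proved in the Appendix.

**Lemma 4.4 (Complexity).** *Let $\mathit{KB}$ have size $N$ and let $\mu=\mu(\mathit{KB})$. There are $O(\mu N^2)$ cells, $2^{O(N^3)}$ frames with a given memory, and $2^{O(N^2)}$ anonymous nodes over a frame. Whether a frame is good is decidable in time $2^{O(N^2)}$.*

**Theorem 4.5 (Soundness and Completeness).** *A SHOQ$^\sqcap$ knowledge base of size $N$ is satisfiable iff it has a good frame. In that case it has a model with $2^{O(N^2)}$ elements.*

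**Theorem 4.6 (Hardness).** *For every RBox $\mathcal R$, conjunction $\rho$ and succinct circuit $\Phi$, the knowledge base $\mathit{KB}(\mathcal R,\rho,\Phi)$ is computable in polynomial time. It is satisfiable iff $\Phi$ is $\mu_{\mathcal R}(\rho)$-satisfiable.*

**Corollary 4.7.** *Satisfiability of SHOQ$^\sqcap$ knowledge bases is NExpTime-complete. Hardness holds with one individual name, no number restrictions, and one occurrence of a conjunction of width greater than 1.*

*Moreover, with $\mu=\mu(\mathit{KB})$, satisfiability is decidable in time $2^{O(N^3)}$ with $O(\mu N^2)$ binary choices, and deterministically in time $2^{O(N^3+\mu N^2)}$.*

*Proof.* Guess or enumerate the memory, and test all frames with that memory. Since $\mu\le2^N$, the problem is in NExpTime. For a language in ExpTime$[2^p]$ and an input of length $n$, apply Lemma 2.5 and then Theorem 4.6 with $\mathcal R_{2,p(n)}$ and $\rho_{p(n)}$. ∎

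By Lemma 2.2, the problem is in ExpTime if there are no role inclusions or no transitive roles. It is also in ExpTime without nominals [5]. The jump therefore needs all three features.

**Corollary 4.8.** *Let $w$ be a non-decreasing function, computable in time polynomial in $n$, with $1\le w(n)\le n$. Consider SHOQ$^\sqcap$ knowledge bases of size $N$.*

1. *With conjunctions of width at most $w(N)$, satisfiability is hard for ExpTime$[n^{w(n)}]$ and belongs to ExpTime$[O(n^{w(n)+2})]$.*
2. *With at most $2w(N)$ transitive roles, satisfiability is hard for ExpTime$[2^{w(n)}]$ and belongs to ExpTime$[O(n^2 4^{w(n)})]$.*

*Proof.* Membership follows from Corollary 4.7 and Lemma 2.2. For hardness, use Lemma 2.5 and Theorem 4.6 with $\rho_{w(n)}$ and with $\mathcal R_{n,w(n)}$ or $\mathcal R_{2,w(n)}$, respectively. Pad the knowledge base with trivial axioms so that $N\ge n$. ∎

The first fragment is thus in ExpTime for bounded $w$, and the second for $w(n)=O(\log n)$. If $w$ is unbounded in the first case, or $w(n)/\log n\to\infty$ in the second, then membership in ExpTime would give ExpTime$[m]$ = ExpTime for a superpolynomial $m$.

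*Remark.* The bound of [4] is described as singly exponential in the knowledge base. We read this as a statement for each fixed width. A bound $2^{p(N)2^{p(w)}}$ with a single polynomial $p$, the form stated for SHIQ$^\sqcap$ in [3, Lemma 28], would imply the collapse just mentioned if it held for SHO$^\sqcap$: take $w$ of order $\log\log N$. Our proofs use neither bound.

**Corollary 4.9.** *Entailment of queries of the form*

$$\exists x\,\exists y\,\big(A(x)\wedge r_1(x,y)\wedge\dots\wedge r_w(x,y)\wedge A'(y)\big)$$

*is coNExpTime-complete, in combined complexity, for SHO and for SHOQ knowledge bases.*

*Proof.* The query is false in an interpretation iff $A\sqsubseteq\forall(r_1\sqcap\dots\sqcap r_w).\neg A'$ holds in it. This gives the upper bound. Axiom (A10) has this form and the rest of the reduction is in SHO, which gives the lower bound. ∎

Our last result needs no complexity assumption. For a finite set $\Sigma$ of concept names, the *$\Sigma$-spectrum* of $\mathcal I$ is the set of atomic types $\{A\in\Sigma\mid d\in A^{\mathcal I}\}$ of its elements $d$. The $\Sigma$-spectra of a knowledge base are those of its models. They are preserved by every rewriting that keeps the models up to the interpretation of new symbols.

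**Theorem 4.10.** *Let $\mathit{KB}_n$ be as in Example 3.1, and let $\Sigma_n=\{U_0,\mathit{Val},Z_1,\dots,Z_n\}$. Fix $w\ge1$. Every SHOQ$^\sqcap$ knowledge base with conjunctions of width at most $w$ and the same $\Sigma_n$-spectra as $\mathit{KB}_n$ has size $2^{\Omega(n)}$. In particular, this holds for SHOQ knowledge bases.*

## 5 Conclusions

Nominals and role conjunctions can each be added to SHQ within ExpTime. We have shown that together they make the logic NExpTime-complete, although it keeps models of exponential size. The reason is that paths of transitive roles meet at a nominal, where every address of a conjunction stores an independent bit.

For procedures in the style of [11], this identifies what must be added. The complex states need a memory indexed by addresses, while the cached nodes need only polynomially many further bits. The running time stays exponential when the number of addresses is polynomial.

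## References

1. P. Blackburn and J. Seligman. Hybrid languages. *Journal of Logic, Language and Information*, 4(3):251–272, 1995.
2. T. Eiter, C. Lutz, M. Ortiz, and M. Šimkus. Query answering in description logics with transitive roles. In *Proceedings of IJCAI 2009*.
3. B. Glimm, I. Horrocks, C. Lutz, and U. Sattler. Conjunctive query answering for the description logic SHIQ. *Journal of Artificial Intelligence Research*, 31:157–204, 2008.
4. B. Glimm, I. Horrocks, and U. Sattler. Unions of conjunctive queries in SHOQ. In *Proceedings of KR 2008*.
5. B. Glimm and Y. Kazakov. Role conjunctions in expressive description logics. In *Proceedings of LPAR 2008*, LNCS 5330, pages 391–405. Springer, 2008.
6. Y. Gurevich and L. Harrington. Trees, automata, and games. In *Proceedings of STOC 1982*.
7. I. Horrocks and U. Sattler. Ontology reasoning in the SHOQ(D) description logic. In *Proceedings of IJCAI 2001*, pages 199–204.
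8. C. Kupke, D. Pattinson, and L. Schröder. Coalgebraic reasoning with global assumptions in arithmetic modal logics. *ACM Transactions on Computational Logic*, 23(2), 2022.
9. N. Ngo, M. Ortiz, and M. Šimkus. Closed predicates in description logics: Results on combined complexity. In *Proceedings of KR 2016*.
10. L.A. Nguyen. ExpTime tableaux for the description logic SHIQ based on global state caching and integer linear feasibility checking. arXiv:1205.5838, 2012.
11. L.A. Nguyen and J. Golińska-Pilarek. ExpTime tableaux with global caching for the description logic SHOQ. arXiv:1405.7221, 2014.
12. C.H. Papadimitriou. On the complexity of integer programming. *Journal of the ACM*, 28(4):765–768, 1981.
13. C.H. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.
14. V.R. Pratt. Models of program logics. In *Proceedings of FOCS 1979*.
15. S. Rudolph, M. Krötzsch, and P. Hitzler. Cheap Boolean role constructors for description logics. In *Proceedings of JELIA 2008*.
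16. U. Sattler and M.Y. Vardi. The hybrid μ-calculus. In *Proceedings of IJCAR 2001*.

## A Appendix: Proofs

### A.1 Complexity

*Proof of Lemma 4.4.* There are $O(N)$ individual names and $O(N)$ universal restrictions in $\mathit{cl}$, each with at most $\mu$ addresses. This bounds the number of cells. The cells can be listed in time $2^{O(N)}$ by Lemma 2.2.

Types and labels take $O(N)$ bits. Apart from its memory, a frame consists of $O$, $O(N)$ types and $O(N^2)$ labels, so it takes $O(N^3)$ bits.

By the chain condition, a history has at most $\tau+1$ channels, each paired with a subset of $\mathit{cl}$. A history thus takes $O(N^2)$ bits, and so does a whole anonymous node.

Conditions (C1)–(C4) and the relation $\to$ can be checked in time $2^{O(N)}$. An instance of (C5) has $O(N)$ constraints and $2^{O(N^2)}$ variables, which range over $\{0,\dots,K\}$. We solve it by dynamic programming, as in [12]. Process the variables one by one, and keep the set of attainable vectors of partial sums, with each sum capped at $K+1$. There are at most $(K+2)^{O(N)}=2^{O(N^2)}$ such vectors, and they determine which constraints hold.

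Finally, step 2 of the procedure makes at most $2^{O(N^2)}$ deletions. ∎

### A.2 Soundness

For a model $\mathcal I$ of $\mathit{KB}$, put

$$\mathit{tp}(d)=\{C\in\mathit{cl}\mid d\in C^{\mathcal I}\},\qquad\mathit{lab}(d,d')=\{r\mid\langle d,d'\rangle\in r^{\mathcal I}\}.$$

These are a type and a label. Transitivity gives

$$\mathit{Tr}\cap\mathit{lab}(d,d')\cap\mathit{lab}(d',d'')\subseteq\mathit{lab}(d,d'').\tag{3}$$

**Lemma A.1.** *For every model $\mathcal I$ of $\mathit{KB}$ there is a certificate whose nodes have exactly the types $\mathit{tp}(d)$ of the elements $d$ of $\mathcal I$.*

*Proof.* Call an element *named* if it is $a^{\mathcal I}$ for some $a\in\mathit{Ind}$. Let $O$ contain one name for each named element, and identify that name with the element. Put $\theta_o=\mathit{tp}(o)$ and $\lambda_o(o')=\mathit{lab}(o,o')$. Let $M$ consist of the cells $\langle o,S,C\rangle$ with $o\in O$ such that every $d'$ with $S\subseteq\mathit{lab}(o,d')$ lies in $C^{\mathcal I}$. This defines a frame.

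A *trail* is any sequence $\pi=d_0\dots d_m$ of elements in which $d_0$ is named and the others are not. Every element is the end of a trail. For $m=0$, let $\mathit{node}(\pi)=d_0$. For $m\ge1$, put

$$T_i=\mathit{Tr}\cap\bigcap_{i<k\le m}\mathit{lab}(d_{k-1},d_k)\qquad(0\le i<m),$$

and let $\mathit{node}(\pi)$ be the tuple $v$ with

$$\begin{gathered}\theta_v=\mathit{tp}(d_m),\qquad\lambda_v(o)=\mathit{lab}(d_m,o),\qquad L_v=\mathit{lab}(d_{m-1},d_m),\\ o_v=d_0,\qquad S_v=T_0,\qquad H_v=\{\langle T_i,C\rangle\mid i<m,\ C\in\mathit{tp}(d_i)\}.\end{gathered}$$

Since $T_0\subseteq\dots\subseteq T_{m-1}$, this is an anonymous node. By (3), $T_i\subseteq\mathit{lab}(d_i,d_m)$. Let $V$ be the set of anonymous nodes obtained in this way.

If $u$ and $v$ are the nodes of trails ending in $d$ and $d'$, then $\langle u,\mathit{lab}(d,d'),v\rangle$ fits. Indeed, (F1) is the semantics of $\forall$, and (F2) follows from (3). Comparing the definition with (2), we obtain $\mathit{node}(\pi)\to\mathit{node}(\pi d')$ for every unnamed $d'$.

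Now let $u=\mathit{node}(\pi)$ with $\pi=d_0\dots d_m$. We check the five conditions.

(C1) is a special case of the preceding paragraph.

For (C2), let $\forall\rho.C\in\mathit{tp}(d_m)$, and let $S\subseteq\mathit{lab}(d_m,o)$ be an address of $\rho$. If $S\subseteq\mathit{lab}(o,d')$, then $S\subseteq\mathit{lab}(d_m,d')$ by (3). So $\langle d_m,d'\rangle\in\rho^{\mathcal I}$ and $d'\in C^{\mathcal I}$. Hence $\langle o,S,C\rangle\in M$.

For (C3), we have $S\subseteq T_0\subseteq\mathit{lab}(d_0,d_m)$. The definition of $M$ gives $d_m\in C^{\mathcal I}$.

For (C4), we have $S=T_i$ and $d_i\in(\forall\rho.C)^{\mathcal I}$ for some $i<m$. As $T_i\subseteq\mathit{lab}(d_i,d_m)$ covers $\rho$, we get $d_m\in C^{\mathcal I}$.

For (C5), let $x_v$ be the minimum of $K$ and the number of unnamed $d'$ with $\mathit{node}(\pi d')=v$. Without the cap $K$, the expression in (C5) would be exactly the number, possibly infinite, of $\rho$-successors of $d_m$ in $C^{\mathcal I}$. Capping cannot violate an upper bound. It cannot violate a lower bound either, because a capped summand alone contributes $K$. ∎

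### A.3 Completeness

**Lemma A.2.** *For every certificate $\langle\mathcal F,V\rangle$ there is a model of $\mathit{KB}$ with $|O|+K|V|$ elements whose types are exactly the $\theta_u$ with $u\in O\cup V$.*

*Proof.* Let $\Delta=O\cup(V\times\{1,\dots,K\})$. The element $o\in O$ is *named* and lies *over* the node $o$. The element $\langle v,i\rangle$ is *anonymous* and lies over $v$.

For each node $u$, fix a solution $(x^u_v)$ of (C5) with values at most $K$. Give every element over $u$ the following edges:

- an edge labelled $\lambda_u(o)$ to each $o\in O$;
- an edge labelled $L_v$ to each $\langle v,i\rangle$ with $u\to v$ and $i\le x^u_v$.

For every edge, its label and the nodes of its two ends form a triple that fits. Let $\mathcal J$ have the induced roles. Let $A^{\mathcal J}$ consist of the elements over nodes $u$ with $A\in\theta_u$, and let $a^{\mathcal J}$ be the $o\in O$ with $\{a\}\in\theta_o$. By Lemma 2.4, $\mathcal J$ satisfies $\mathcal R$.

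Call a path *direct* if all its vertices after the first are anonymous. For a path $\pi$, let $S(\pi)$ be the intersection of $\mathit{Tr}$ and all its labels. In the following claims, $d$ lies over $u$ and $d'$ lies over $v$.

**Claim 1.** *$\Pi(d,o)\subseteq\lambda_u(o)$ for every $o\in O$.*

We use induction on the length of a $t$-path from $d$ to $o$. A single edge has the label $\lambda_u(o)$. For a longer path, apply the induction hypothesis to its tail and (F2) to its first edge.

**Claim 2.** *If $\pi$ is a direct path from $d$ to $d'$, then $o_v=o_u$, $S_v=S_u\cap S(\pi)$, and $\langle S(\pi),C\rangle\in H_v$ for all $C\in\theta_u$.*

Every edge of $\pi$ satisfies (2), so this follows by induction on the length of $\pi$.

**Claim 3.** *If $d'$ is anonymous, $t\in\mathit{Tr}$, and some $t$-path from $d$ to $d'$ is not direct, then $t\in\lambda_u(o_v)\cap S_v$.*

Split the path at its last named vertex $o$. Both parts have at least one edge, and the second part is direct. Claim 2 gives $o_v=o$ and $t\in S_v$. Claim 1, applied to the first part, gives $t\in\lambda_u(o)$.

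**Claim 4.** *If $\forall\rho.C\in\theta_u$ and $\langle d,d'\rangle\in\rho^{\mathcal J}$, then $C\in\theta_v$.*

Suppose first that $\langle d,d'\rangle$ is an edge, with label $L$. Then $\Pi(d,d')\subseteq L$. For named $d'$ this is Claim 1. For anonymous $d'$ it holds because all edges into $d'$ have the label $L_v$. Since $L$ is upward closed, $\rho\subseteq L$, and (F1) applies.

Now suppose that $\langle d,d'\rangle$ is not an edge. Then $d'$ is anonymous and $\Pi(d,d')$ covers $\rho$. There are two cases.

*There is no direct path from $d$ to $d'$.* Choose an address $S\subseteq\Pi(d,d')$ of $\rho$. By Claim 3, $S\subseteq\lambda_u(o_v)\cap S_v$. Condition (C2) for $u$ gives $\langle o_v,S,C\rangle\in M$, and (C3) for $v$ gives $C\in\theta_v$.

*There is a direct path from $d$ to $d'$.* By Claim 2, $\langle S(\pi),\forall\rho.C\rangle\in H_v$ for every such path $\pi$. By the chain condition, these channels $S(\pi)$ have a greatest member $S^*$, and $S_v\subseteq S^*$. Let $t\in\Pi(d,d')$. If $t$ is witnessed by a direct path, then $t\in S^*$ by the choice of $S^*$. Otherwise $t\in S_v\subseteq S^*$ by Claim 3. Hence $S^*$ covers $\rho$, and (C4) for $v$ gives $C\in\theta_v$.

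**Claim 5.** *If $C\in\theta_u$, then $d\in C^{\mathcal J}$.*

We use induction on the number of binary concept connectives and restrictions in $C$, which is the same for $C$ and $\overline C$. The cases of $\top$, $\bot$, concept names, nominals and their negations follow from the definitions. The cases of $\sqcap$ and $\sqcup$ follow from the definition of a type. Universal restrictions are handled by Claim 4.

The expression in (C5) for $\rho$ and $D$ counts the edges from $d$ whose label includes $\rho$ and whose end lies over a node with $D$ in its type. These ends are distinct $\rho$-successors of $d$, and they are in $D^{\mathcal J}$ by induction. This settles $\exists\rho.D$ and ${\geq}n\,\rho.D$.

For ${\leq}n\,\sigma.D$, all roles of $\sigma$ are simple. By Lemma 2.4, each $\sigma$-successor of $d$ is the end of an edge whose label includes $\sigma$. If it is not counted in (C5), the type of its node contains $\overline D$, so by induction it is not in $D^{\mathcal J}$. This proves Claim 5.

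Every type includes $\mathcal T$, so $\mathcal J$ is a model. Every type contains $C$ or $\overline C$ for each $C\in\mathit{cl}$, so Claim 5 also gives $\mathit{tp}(d)=\theta_u$. ∎

**Lemma A.3.** *If $\langle\mathcal F,V\rangle$ is a certificate, then $V\subseteq V_{\mathcal F}$ and $\mathcal F$ is good.*

*Proof.* The set chosen in step 1 includes $V$. A solution of (C5) over $V$ extends by zeros to every superset of $V$. Hence no node of $V$ is ever deleted, and the named nodes satisfy (C5) over $V_{\mathcal F}$. The nodes of $V_{\mathcal F}$ satisfy (C5) because step 2 has ended. Conditions (C1)–(C4) do not depend on $V$. ∎

*Proof of Theorem 4.5.* A model yields a good frame by Lemmas A.1 and A.3. A good frame yields a model with $|O|+K|V_{\mathcal F}|=2^{O(N^2)}$ elements by Lemmas A.2 and 4.4. ∎

### A.4 Hardness

*Proof of Theorem 4.6.* By Lemma 2.2, circuits for all tests and updates can be constructed in polynomial time. Hence so can the knowledge base.

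We first describe the search started by (A3) for a literal on $y_j$. Along the steps of (A5), the bit $B$ is constant, $Z$ counts upwards from $\emptyset$, and

$$G=j-|\{i\mid S^i<Z\}|.$$

No counter overflows or underflows, since $Z$ is increased only when $Z\neq\mathit{Tr}$ and $G$ is decreased only when $G\ne0$. Thus $\mathit{hit}$ holds exactly when $j<\mu$ and $Z=S^j$. If $j<\mu$, the search ends at $Z=S^j$ and (A4) applies. If $j\ge\mu$, it ends at $Z=\mathit{Tr}$ and (A6) applies.

In the first case $\tau\ge1$, and (A7) and (A8) produce a *chain* $c_0,\dots,c_\tau$ with $c_h$ in $\mathit{Drop}_h$ and constant registers. Its $h$-th step uses $e$ if $t_h\in S^j$, and $e_{t_h}$ otherwise. By (1), the transitive roles that are superroles of all these steps are exactly those of $S^j$.

**From a model to an assignment.** Let $\mathcal I$ be a model. Put $y_j=1$ iff $j<\mu$ and some element of $\mathit{Src}^{\mathcal I}$ is connected to $o^{\mathcal I}$ by all roles of $S^j$.

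Call an element *active* if it is reachable from $o^{\mathcal I}$ by zero or more $e$-steps. We show by induction on $g$ that if an active instance of $\mathit{Eval}$ has $G=g$, then the gate $g$ is true under $y$. The assertion about $o$ then shows that $y$ satisfies $\Phi$.

For gates of kind $\mathsf{and}$ or $\mathsf{or}$, this follows from (A1) and (A2). Let $g$ be a literal on $y_j$. If $j\ge\mu$, then (A6) forces $B=0$. So the literal is $\neg y_j$, which is true. If $j<\mu$, we obtain a chain $c_0,\dots,c_\tau$ in which $c_0$ is active.

- If the literal is positive, (A9) puts $c_0$ in $\mathit{Src}$ and gives an $e$-step from $c_\tau$ to $o^{\mathcal I}$. All roles of $S^j$ then connect $c_0$ to $o^{\mathcal I}$, so $y_j=1$.
- If the literal is negative, then $c_\tau\in\mathit{Tgt}^{\mathcal I}$, and all roles of $S^j$ connect $o^{\mathcal I}$ to $c_\tau$. A source witnessing $y_j=1$ would be connected to $c_\tau$ by all roles of $S^j$, and hence by $\rho$. This contradicts (A10), so $y_j=0$.

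**From an assignment to a model.** Let $y$ satisfy $\Phi$, with $y_j=0$ for $j\ge\mu$. We build a tree whose root $o$ is in $\mathit{Eval}$ and has $G=2^\ell-1$, $Z=\emptyset$ and $B=0$.

For each concept $\mathsf{go}(s,X;\alpha)$ that the axioms demand at a vertex, create a new child. The child is in $X$, carries the marker and the updated registers, and is attached by an edge labelled ${\uparrow}s$. In (A2), choose an argument that is true under $y$. Add vertices to $\mathit{Drop}_0$, $\mathit{Src}$ and $\mathit{Tgt}$ exactly as (A4) and (A9) demand. Finally, add an edge labelled ${\uparrow}e$ from each vertex in $\mathit{Drop}_\tau\sqcap B$ to $o$. Interpret the concept names of the tests by their definitions, and take the induced roles.

By Lemma 2.4, $\mathcal R^+$ is satisfied, and each of the roles $e$ and $e_t$ holds only on the edges created for it. Every vertex in $\mathit{Eval}$ carries a true gate. A search that reaches (A6) therefore comes from a true literal on some $y_j$ with $j\ge\mu$. That literal is negative, so (A6) holds. The other axioms among (A1)–(A9) and the assertion hold by construction.

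It remains to check (A10). Let $c\in\mathit{Src}$ and $c'\in\mathit{Tgt}$. Then $c$ starts a chain for a true literal $y_i$, and $c'$ ends a chain for a true literal $\neg y_j$. So $i\ne j$. The two chains are disjoint, because they have different values of $B$.

The vertices of the first chain each have exactly one outgoing edge, and those of the second each have exactly one incoming edge. Hence $\langle c,c'\rangle$ is not an edge, and every path from $c$ to $c'$ traverses both chains. Consequently,

$$\Pi(c,c')\subseteq S^i\cap S^j.$$

By Lemma 2.2, this channel does not cover $\rho$. So $c'$ is not a $\rho$-successor of $c$, and (A10) holds. ∎

### A.5 The Size of Translations

**Lemma A.4.** *Let $\mathit{KB}$ be a SHOQ$^\sqcap$ knowledge base of size $N$ with $\Sigma\subseteq\mathit{cl}$, and let $\mu=\mu(\mathit{KB})$. Then $\mathit{KB}$ has at most $2^{O(N^3+\mu N^2)}$ inclusion-maximal $\Sigma$-spectra.*

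*Proof.* For each good frame $\mathcal F$, the set $\{\theta_u\cap\Sigma\mid u\in O\cup V_{\mathcal F}\}$ is the spectrum of a model, by Lemma A.2. By Lemmas A.1 and A.3, the spectrum of every model is included in one of these sets. So every maximal spectrum is one of them, and Lemma 4.4 bounds their number. ∎

*Proof of Theorem 4.10.* For each function $\beta$, take the model from property (ii) of Example 3.1, and extend its $\Sigma_n$-spectrum to a maximal spectrum of $\mathit{KB}_n$. By property (i), different functions give different maximal spectra. So there are at least $2^{2^n}$ of them.

Let $\mathit{KB}'$ have width at most $w$ and the same spectra. Add the axioms $A\sqsubseteq A$ for $A\in\Sigma_n$. This costs $O(n\log n)$ bits and does not change the models. Let $N$ be the resulting size.

Lemma 2.2 gives $\mu(\mathit{KB}')\le N^w$, so Lemma A.4 gives $2^n=O(N^{w+2})$. Therefore $N=\Omega(2^{n/(w+2)})$, and $\mathit{KB}'$ has size $2^{\Omega(n)}$. ∎
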